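\documentclass[pra,notitlepage]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{thm}[defin]{Theorem}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{cor}[defin]{Corollary}
\newtheorem{rem}[defin]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\hil}{\mathcal H}
\newcommand{\kil}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\on}{^{\otimes n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Classification of the additive quantum divergences\\ dominated by the relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all divergences of $m\ge2$ invertible finite-dimensional quantum states that are additive under tensor products, monotone under quantum channels, and bounded by a constant times the sum of the pairwise Umegaki relative entropies. It is enough to assume the bound on qubits. Every such divergence is, in a unique way, a positive mixture of relative entropies, pairwise $\alpha$-$z$ R\'enyi divergences with $0<\alpha<1$ and $z\ge\max\{\alpha,1-\alpha\}$, and multivariate log-Euclidean divergences. In particular, an additive and monotone quantum R\'enyi divergence of order $\alpha\in(0,1)$ that does not exceed the relative entropy is an average of $\alpha$-$z$ divergences over $z$. Within the same class, the Petz-type family is the smallest one for which $(\alpha-1)D_\alpha$ is convex in $\alpha$, and a classical multivariate R\'enyi divergence with non-negative weights, at least three of them positive, has exactly one quantum extension. The proof rests on an exact transformation theorem for tensor powers that uses a single auxiliary system of fixed dimension. For non-invertible, pairwise non-orthogonal states we give a corresponding classification, assuming finiteness on one tuple of distinct pure states.
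\end{abstract}

\maketitle

\section{Introduction}

Two properties are expected of a divergence that is to govern an i.i.d.\ problem: additivity under tensor products and monotonicity under channels. For pairs of strictly positive probability distributions these properties are completely understood. Mu, Pomatto, Strack and Tamuz \cite{MPST} proved that they single out the mixtures of R\'enyi divergences, taken in both orders of the arguments.

In the quantum case there is a long list of examples. It contains the Petz-type \cite{Petz} and the sandwiched \cite{MDSFT,WWY} R\'enyi divergences, the $\alpha$-$z$ family that includes both \cite{JOPP,AD}, the maximal divergences \cite{Mats13}, and several multivariate constructions \cite{FLO,MBV}. Further candidates arise by regularization. Mosonyi and Hiai \cite{MH} compared two of these for $\alpha\in(0,1)$. The regularized measured R\'enyi divergence is the $\alpha$-$z$ divergence with $z=\max\{\alpha,1-\alpha\}$. The regularized test-measured one is a supremum of multiples of $\alpha$-$z$ divergences with $z=1$, and it does not extend the classical R\'enyi divergence. The two answers are very different, but both are built from the $\alpha$-$z$ family. This raises the question whether anything else can occur below the relative entropy.

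Our main result, Theorem \ref{thm:main}, shows that for additive divergences nothing else occurs. An additive and monotone divergence of two invertible states that is bounded by a multiple of $D(\rho\|\sigma)+D(\sigma\|\rho)$ is a unique mixture of the two relative entropies and the $\alpha$-$z$ divergences with $0<\alpha<1$ and $\max\{\alpha,1-\alpha\}\le z\le+\infty$. The theorem holds for any number of states, and the only new terms for three or more states are the multivariate log-Euclidean divergences. If additivity is weakened to subadditivity together with additivity on tensor powers, one gets pointwise maxima of such mixtures. This larger class contains the regularized test-measured R\'enyi divergence.

Some bound is necessary. The maximal R\'enyi divergences and all R\'enyi divergences of order $\alpha>1$ violate ours, and we do not classify them.

The closest earlier results are the following. The classical multivariate monotones were found in \cite{FFHT}. Haapasalo \cite{Haa} represented general additive monotone divergences as integrals over an abstractly defined spectrum, and the convex structure of the set of additive quantum R\'enyi divergences is studied in \cite{CAQ}. Verhagen, Tomamichel and Haapasalo \cite{VTH} showed that the $\alpha$-$z$ divergences govern large-sample transformations between direct sums of pairs of pure states, and they note that finding all quantum relative entropies is an open problem. The Umegaki relative entropy alone was characterized by Matsumoto \cite{Mats10} using asymptotic continuity, and in \cite{WGE} using continuity and superadditivity. We are not aware of an earlier explicit classification for general mixed states.

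As in \cite{MPST}, the integral representation is deduced from a sufficient condition for exact transformations of tensor powers. The divergences in our list cannot give such a condition by themselves, since the maximal divergences are obstructions too. We show that all other obstructions disappear when the input is supplemented with one auxiliary system whose states are exponentially close to linearly independent pure states. These pure states may be arbitrarily close to each other. The auxiliary system then has arbitrarily small relative entropy per copy of the input.

Section \ref{sec:prelim} collects the standard facts that we use. The main theorem is stated in Section \ref{sec:def}. We prove the transformation theorem in Section \ref{sec:transf} and the classification in Section \ref{sec:proof}, and we apply it to R\'enyi divergences in Section \ref{sec:renyi}. Appendix \ref{sec:singular} treats non-invertible states.

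\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are finite-dimensional, and $m\ge2$ is fixed. A \emph{tuple} $\brho=(\rho_1,\dots,\rho_m)$ consists of states on a common Hilbert space. It is called invertible if every $\rho_i$ is invertible, and commuting if the $\rho_i$ commute. Tensor products and direct sums of tuples are taken componentwise. We write $\brho\to\bsig$ if one CPTP map takes $\rho_i$ to $\sigma_i$ for every $i$. The support projection of $\rho$ is $\rho^0$.

For invertible $\sigma$ let $D(\rho\|\sigma):=\Tr\rho(\log\rho-\log\sigma)$, and for an invertible tuple let
\[
J(\brho):=\sum_{i\ne j}D(\rho_i\|\rho_j).
\]
For $\alpha\in(0,1)$ and $z>0$ put $z_\alpha:=\max\{\alpha,1-\alpha\}$ and
\[
Q_{\alpha,z}(\rho\|\sigma):=\Tr\bigl(\rho^{\frac{\alpha}{2z}}\sigma^{\frac{1-\alpha}{z}}\rho^{\frac{\alpha}{2z}}\bigr)^z,
\qquad
D_{\alpha,z}:=\frac1{\alpha-1}\log Q_{\alpha,z}.
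\]
The Petz-type divergence is $D_{\alpha,1}$. It increases to $D$ as $\alpha\nearrow1$, and $\log Q_{\alpha,1}$ is convex in $\alpha$. For invertible states we also put $Q_{\alpha,\infty}(\rho\|\sigma):=\Tr e^{\alpha\log\rho+(1-\alpha)\log\sigma}$. By Araki's inequality \cite{Araki} and the Lie--Trotter formula, $D_{\alpha,z}$ increases to $D_{\alpha,\infty}$ as $z\to+\infty$. It is additive, and for $z\ge z_\alpha$ it is monotone under CPTP maps \cite{Hiai13,AD}.

For a probability vector $w$ and an invertible tuple, the log-Euclidean divergence is
\begin{equation}\label{eq:L}
L_w(\brho):=-\log\Tr e^{\sum_iw_i\log\rho_i}=\min_\tau\sum_iw_iD(\tau\|\rho_i).
\end{equation}
The minimum is over all states, and the equality is the Gibbs variational principle. The first expression shows that $L_w$ is additive, and the second that it is monotone. On commuting tuples it is the classical multivariate R\'enyi quantity $-\log\sum_x\prod_i\rho_i(x)^{w_i}$.

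A second parametrization of the $\alpha$-$z$ family will be useful. For arbitrary states $\rho,\sigma$, an operator $R$ and $(a,b)\in[0,1]^2$, let
\[
N_{a,b}(R|\rho,\sigma):=\bigl\|\rho^{a/2}R\sigma^{b/2}\bigr\|_{2/(a+b)},
\qquad
F_{a,b}(\rho,\sigma):=-2\log N_{a,b}(I|\rho,\sigma).
\]
Here $\|\cdot\|_p$ is the Schatten norm and $2/0:=\infty$. Since $2/(a+b)\ge1$, $N_{a,b}$ is a seminorm in $R$. The function $F_{a,b}$ is additive under tensor products, and it is continuous on $[0,1]^2$ if $\rho\sigma\ne0$. For $a,b>0$,
\begin{equation}\label{eq:FQ}
F_{a,b}=-(a+b)\log Q_{\alpha,z},\qquad \alpha=\frac a{a+b},\quad z=\frac1{a+b},
\end{equation}
and $(0,1]^2$ corresponds exactly to the range $z_\alpha\le z<+\infty$. For invertible states $F_{a,b}=0$ when $ab=0$. If $P$ and $Q$ are projections commuting with $\rho$ and $\sigma$, respectively, then H\"older's inequality gives
\begin{equation}\label{eq:Holder}
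N_{a,b}(PRQ|\rho,\sigma)\le(\Tr\rho P)^{a/2}\,\|R\|\,(\Tr\sigma Q)^{b/2}.
\end{equation}
In particular, $F_{a,b}\ge0$.

We need two known results on tensor powers. The first is the direct part of the asymptotic equipartition property of the smooth max-relative entropy; see \cite[Chap.~6]{Tom}.

\begin{lemma}\label{lem:AEP}
If $\sigma$ is invertible and $x>D(\tau\|\sigma)$, then for large $n$ there are states $\tau_n\le e^{nx}\sigma\on$ with $\|\tau_n-\tau\on\|_1\to0$.
\end{lemma}

The second is the existence of a universal permutation-invariant state \cite{CKR,HT}.

\begin{lemma}\label{lem:univ}
Let $d=\dim\hil$. There is a probability measure on the states of $\hil$ such that $\omega_n:=\int\tau\on\,d\tau$ commutes with every $\tau\on$, and every permutation-invariant state on $\hil\on$ is at most $(n+1)^{d^2}\omega_n$.
\end{lemma}

\section{Additive divergences of invertible states}

\subsection{Definitions and the main theorem}\label{sec:def}

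\begin{defin}
A \emph{divergence} is a function $\Delta$ from the invertible tuples to $[0,+\infty)$ such that $\brho\to\bsig$ implies $\Delta(\brho)\ge\Delta(\bsig)$. It is \emph{additive} if $\Delta(\brho\otimes\bsig)=\Delta(\brho)+\Delta(\bsig)$, \emph{subadditive} if this holds with $\le$, and \emph{weakly additive} if $\Delta(\brho\on)=n\Delta(\brho)$ for all $n$.

For a tuple $\bphi$ of pairwise distinct pure qubit states, let $\phi_i^\eps:=(1-\eps)\phi_i+\eps I/2$. We call $\Delta$ \emph{regular} if
\begin{equation}\label{eq:regular}
\inf_{\bphi}\ \liminf_{\eps\searrow0}\frac{\Delta(\bphi^\eps)}{\log(1/\eps)}=0.
\end{equation}
\end{defin}

Clearly $\Delta$ is regular if it is bounded near one such $\bphi$. It is also regular if $\Delta\le KJ$ on qubits for some constant $K$. Indeed,
\begin{equation}\label{eq:Dgrowth}
D(\phi_i^\eps\|\phi_j^\eps)=(1-\Tr\phi_i\phi_j)\log(1/\eps)+O(1),
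\end{equation}
and the $\phi_i$ can be taken arbitrarily close to each other.

Let $\Theta_0$ be the set of probability vectors on $\{1,\dots,m\}$ with at least two non-zero entries. Let $\Theta$ be the disjoint union of $\Theta_0$ and the set of all $(i,j,\alpha,z)$ with $i<j$, $0<\alpha<1$ and $z_\alpha\le z<+\infty$. Define
\[
G_w(\brho):=\frac{L_w(\brho)}{\sum_{i<j}w_iw_j},
\qquad
G_{(i,j,\alpha,z)}(\brho):=\frac1\alpha D_{\alpha,z}(\rho_i\|\rho_j).
\]
The \emph{weight} $w(\theta)\in\Theta_0$ of $\theta\in\Theta$ is $w$ in the first case, and $\alpha e_i+(1-\alpha)e_j$ in the second, where the $e_i$ are the standard basis vectors. Note that $G_{\alpha e_i+(1-\alpha)e_j}$ is the case $z=+\infty$ of the second formula. We have $G_\theta\le G_{w(\theta)}$, with equality on commuting tuples.

\begin{thm}\label{thm:main}
For an additive divergence $\Delta$, the following are equivalent:
\begin{enumerate}
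\item[(i)] $\Delta\le KJ$ for some constant $K$.
\item[(ii)] $\Delta$ is regular.
\item[(iii)] There are numbers $c_{ij}\ge0$ and a finite positive Borel measure $\mu$ on $\Theta$ such that, for every invertible tuple,
\begin{equation}\label{eq:rep}
\Delta(\brho)=\sum_{i\ne j}c_{ij}D(\rho_i\|\rho_j)+\int_\Theta G_\theta(\brho)\,d\mu(\theta).
\end{equation}
\end{enumerate}
The numbers $c_{ij}$ and the measure $\mu$ are unique, and every choice of them defines an additive divergence.

Moreover, a regular divergence that is subadditive and weakly additive is the pointwise maximum of the divergences of the form \eqref{eq:rep} that it dominates.
\end{thm}

We begin with the elementary properties of the functions in \eqref{eq:rep}. Let $\X$ consist of the functions $G_\theta$, $\theta\in\Theta$, and the functions
\[
G_{i,v}(\brho):=\sum_{j\ne i}v_jD(\rho_i\|\rho_j),
\]
where $v$ is a probability vector with $v_i=0$. We give $\X$ the topology of pointwise convergence.

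\begin{lemma}\label{lem:X}
\begin{enumerate}
\item[(a)] Every $G\in\X$ is an additive divergence with $G\le J$. It is strictly positive on commuting tuples of pairwise distinct states.
\item[(b)] $\X$ is compact and metrizable, and $\theta\mapsto G_\theta$ is continuous.
\item[(c)] The functions $D(\rho_i\|\rho_j)$, $i\ne j$, are linearly independent on commuting tuples. No two of the functions $G_\theta$, $G_{i,v}$ with different labels are proportional. The same holds on commuting tuples if $\theta$ is restricted to $\Theta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\tau=\rho_i$ in \eqref{eq:L} and average over $i$ with the weights $w_i$. This gives $L_w\le\sum_{i\ne j}w_iw_jD(\rho_i\|\rho_j)$, so $G_\theta\le G_{w(\theta)}\le J$. The other assertions follow from Section \ref{sec:prelim}.

(b) With $u=1/z$ we have $Q_{\alpha,z}(\rho\|\sigma)=\Tr e^{H(\alpha,u)}$, where
\[
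H(\alpha,u)=u^{-1}\log\bigl(\rho^{\alpha u/2}\sigma^{(1-\alpha)u}\rho^{\alpha u/2}\bigr)
\]
is real analytic on $\mathbb R^2$, including $u=0$. The function $\log\Tr e^H$ vanishes at $\alpha=0$ and $\alpha=1$. Its $\alpha$-derivatives there are $-D(\sigma\|\rho)$ and $D(\rho\|\sigma)$, for every $u$. Hence $G_{(i,j,\alpha,1/u)}$ extends continuously, with values in $\X$, to the compact set $0\le\alpha\le1$, $0\le u\le1/z_\alpha$.

Every $w\in\Theta_0$ can be written as $(1-t)e_i+tv$ with $v_i=0$ and $0<t\le1-1/m$. Both $L_w$ and $\sum_{k<l}w_kw_l$ are analytic in $(t,v)$ and vanish at $t=0$, where their $t$-derivatives are $G_{i,v}$ and $1$. So $G_w$ extends continuously to $t=0$ by $G_{i,v}$. Thus the Hausdorff space $\X$ is a continuous image of a compact metric space.

(c) Suppose that $\sum c_{ij}D(\rho_i\|\rho_j)=0$ for all binary distributions $\rho_i=(p_i,1-p_i)$. Letting $p_j\to0$ gives $\sum_{i\ne j}c_{ij}p_i=0$ for all values of the other $p_i$. Hence all $c_{ij}$ vanish. This also separates the $G_{i,v}$ from each other.

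Next take $\rho_i=(1/2,1/2)$ and $\rho_j=(1-\eps,\eps)$ for $j\ne i$. As $\eps\to0$, $L_w\to w_i\log2$ for $w\in\Theta_0$, while $G_{i,v}\to+\infty$. So no $G_\theta$ is proportional to a $G_{i,v}$, and $G_\theta=tG_{\theta'}$ forces $w(\theta)=w(\theta')$ and $t=1$. Finally, for distinct non-orthogonal pure qubit states,
\begin{equation}\label{eq:pure}
\lim_{\eps\searrow0}Q_{\alpha,z}(\phi_1^\eps\|\phi_2^\eps)=(\Tr\phi_1\phi_2)^z,\qquad z\in[z_\alpha,+\infty].
\end{equation}
The case $z=+\infty$, where the limit is $0$, follows from $Q_{\alpha,\infty}\le Q_{\alpha,z}$. This separates the values of $z$.
\end{proof}

\subsection{Exact transformations with one auxiliary system}\label{sec:transf}

The main technical result is the following.

\begin{thm}\label{thm:transf}
Let $\brho$ and $\bsig$ be invertible tuples such that, for some $\lambda>1$,
\begin{equation}\label{eq:hyp}
G_\theta(\brho)\ge\lambda^2G_\theta(\bsig),\qquad\theta\in\Theta.
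\end{equation}
Let $s$ be the smallest of the eigenvalues of the $\sigma_i$, and let $\psi_1,\dots,\psi_m$ be any linearly independent unit vectors. Then, for all large $n$,
\[
\brho\on\otimes\boldsymbol\beta\to\bsig\on
\]
for every tuple $\boldsymbol\beta$ with $\|\beta_i-\pr{\psi_i}\|_1\le(s/2)^n$ for all $i$.
\end{thm}

We will construct a Stinespring isometry by prescribing its inner products. The construction has two parts. An approximate joint measurement produces the required inner products up to an exponentially small error, and this part uses the $L_w$. The error is then corrected exactly, one pair of states at a time, and this part uses the $\alpha$-$z$ divergences.

The next three lemmas do not assume invertibility. The first is a mixed-state variant of the Gram matrix criterion of \cite{CJW}.

\begin{lemma}\label{lem:Gram}
Let $\brho$ and $\bsig$ be tuples on $\hil$ and $\kil$, let $\psi_i$ be unit vectors, and put $\Gamma_{ij}:=\langle\psi_i,\psi_j\rangle$. Suppose that operators $V_i:\hil\to\kil\otimes\mathcal E$ satisfy $V_i=V_i\rho_i^0$ and
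\[
V_i^*V_j=\Gamma_{ij}\rho_i^0\rho_j^0\quad(i\ne j),\qquad
V_i^*V_i\le I,\qquad
\Tr_{\mathcal E}V_i\rho_iV_i^*\le\sigma_i.
\]
Then $(\rho_i\otimes\pr{\psi_i})_i\to\bsig$.
\end{lemma}

\begin{proof}
The operator $\sigma_i-\Tr_{\mathcal E}V_i\rho_iV_i^*$ is $1-\Tr\rho_iV_i^*V_i$ times a state. Let $\zeta_i$ be a purification of that state, and put
\[
\tilde V_i:=V_i\oplus\Bigl(\zeta_i\otimes|i\rangle\otimes(\rho_i^0-V_i^*V_i)^{1/2}\Bigr),
\]
where the direct sum is taken in the environment. Then $\tilde V_i^*\tilde V_j=\Gamma_{ij}\rho_i^0\rho_j^0$ for all $i,j$, and the marginal of $\tilde V_i\rho_i\tilde V_i^*$ on $\kil$ is $\sigma_i$. Therefore
\[
\sum_ih_i\otimes\psi_i\mapsto\sum_i\tilde V_ih_i,\qquad h_i\in\operatorname{ran}\rho_i,
\]
is a well-defined isometry on a subspace. Apply it and trace out the environment. On the orthogonal complement of the subspace, prepare any fixed state.
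\end{proof}

If several families $(V_i)_i$ are combined by a direct sum of their environments, then the operators $V_i^*V_j$ add up, and so do the operators $\Tr_{\mathcal E}V_i\rho_iV_i^*$.

\begin{lemma}\label{lem:comp}
Let $\rho,\sigma$ be states on $\hil$, $d=\dim\hil$, and let $R\ne0$ be a permutation-invariant operator with $R=(\rho^0)\on R(\sigma^0)\on$. Then $R=\sum_tc_tW_t$ with at most $T_n:=(n+1)^{d^2+2d}$ terms, where $c_t>0$, and $W_t$ is a partial isometry from a subspace of an eigenspace of $\sigma\on$ into an eigenspace of $\rho\on$, with $W_tW_t^*RW_t^*W_t=c_tW_t$. Put
\[
p_t:=\Tr\rho\on W_tW_t^*,\qquad q_t:=\Tr\sigma\on W_t^*W_t.
\]
These numbers are positive, and for all $(a,b)\in[0,1]^2$,
\begin{equation}\label{eq:comp}
\max_tp_t^aq_t^bc_t^2\le N_{a,b}(R|\rho\on,\sigma\on)^2\le T_n^2\max_tp_t^aq_t^bc_t^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $R=\sum PRQ$, where $P$ and $Q$ run over the spectral projections of $\rho\on$ and $\sigma\on$ with non-zero eigenvalues. There are at most $(n+1)^d$ of each. Take the singular value decomposition of each $PRQ$, and group equal non-zero singular values. The permutation-invariant operators form an algebra of dimension at most $(n+1)^{d^2}$, which bounds the number of distinct eigenvalues of $|PRQ|$. This gives the decomposition.

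The powers of $\rho\on$ and $\sigma\on$ act on $W_t$ as scalars, so $N_{a,b}(c_tW_t)^2=p_t^aq_t^bc_t^2$. Compressing by $W_tW_t^*$ on the left and $W_t^*W_t$ on the right gives the lower bound in \eqref{eq:comp}. The triangle inequality gives the upper bound.
\end{proof}

The next lemma shows that an operator that is small in all the seminorms $N_{a,b}$ can be realized as $V^*V'$ at negligible cost.

\begin{lemma}\label{lem:small}
Let $\rho,\sigma$ be states on $\hil$, let $\rho',\sigma'$ be non-orthogonal states on $\kil$, and let $\delta>0$. There is a sequence $\eps_n\to0$ such that the following holds for all large $n$. If $R=(\rho^0)\on R(\sigma^0)\on$ is permutation-invariant and
\begin{equation}\label{eq:small}
N_{a,b}(R|\rho\on,\sigma\on)^2\le e^{-n(F_{a,b}(\rho',\sigma')+\delta)},\qquad(a,b)\in[0,1]^2,
\end{equation}
then there are $V,V':\hil\on\to\kil\on\otimes\mathcal E$ with $V=V(\rho^0)\on$, $V'=V'(\sigma^0)\on$, and
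\[
V^*V'=R,\qquad \|V\|^2,\|V'\|^2\le\eps_n,
\]
\[
\Tr_{\mathcal E}V\rho\on V^*\le\eps_n(\rho')\on,\qquad
\Tr_{\mathcal E}V'\sigma\on V'^*\le\eps_n(\sigma')\on.
\]
\end{lemma}

\begin{proof}
We may assume $R\ne0$. Call positive numbers $(p',q',c')$ an \emph{$n$-triple} if there are unit vectors $\xi,\eta\in\kil\on\otimes\kil\on$ with
\[
\langle\xi,\eta\rangle=c',\qquad p'\Tr_2\pr\xi\le(\rho')\on,\qquad q'\Tr_2\pr\eta\le(\sigma')\on.
\]
Its \emph{exponent} is the vector $-\frac1n(\log p',\log q',\log c'^2)$. The componentwise product of an $n$-triple and an $l$-triple is an $(n+l)$-triple.

Apply Lemma \ref{lem:comp} to $\rho',\sigma'$ and the operator $((\rho')^0(\sigma')^0)^{\otimes l}$. Each resulting $(p_t,q_t,c_t)$ is an $l$-triple. To see this, write $W_t=\sum_{k=1}^M|f_k\rangle\langle g_k|$ with orthonormal families $(f_k)$ and $(g_k)$, and take $\xi=M^{-1/2}\sum_kf_k\otimes|k\rangle$ and $\eta=M^{-1/2}\sum_kg_k\otimes|k\rangle$. Let $C$ be the convex hull of the exponents of these triples. By \eqref{eq:comp}, we can fix $l$ so large that
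\begin{equation}\label{eq:C}
\min_{(x',y',h')\in C}(ax'+by'+h')\le F_{a,b}(\rho',\sigma')+\delta/4,\qquad(a,b)\in[0,1]^2.
\end{equation}
Products of these $l$-triples and a bounded number of $1$-triples give $n$-triples whose exponents approximate every point of $C$ within $O(1/n)$, uniformly on $C$.

Now decompose $R=\sum_tc_tW_t$ by Lemma \ref{lem:comp}, applied to $\rho,\sigma$. Fix $t$ and put $(x,y,h):=-\frac1n(\log p_t,\log q_t,\log c_t^2)$. By \eqref{eq:comp} and \eqref{eq:small}, $ax+by+h\ge F_{a,b}(\rho',\sigma')+\delta$. The minimax theorem and \eqref{eq:C} give
\begin{align*}
\min_C\bigl[(x'-x)_++(y'-y)_++h'\bigr]
&=\max_{(a,b)\in[0,1]^2}\min_C\bigl[a(x'-x)+b(y'-y)+h'\bigr]\\
&\le h-3\delta/4.
\end{align*}
Hence, for $n$ above a threshold that does not depend on $R$ or $t$, there is an $n$-triple $(p',q',c')$ with
\[
c_t^2\le e^{-n\delta/2}c'^2uv,\qquad u:=\min\{1,p'/p_t\},\quad v:=\min\{1,q'/q_t\}.
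\]
Let $\xi,\eta$ be its vectors. Put $\kappa:=c_t/(c'\sqrt{uv})\le e^{-n\delta/4}$, $\xi_t:=\sqrt{\kappa u}\,\xi$ and $\eta_t:=\sqrt{\kappa v}\,\eta$. Then $\langle\xi_t,\eta_t\rangle=c_t$, both vectors have squared norm at most $\kappa$, and
\[
p_t\Tr_2\pr{\xi_t}\le\kappa(\rho')\on,\qquad q_t\Tr_2\pr{\eta_t}\le\kappa(\sigma')\on.
\]
The operators
\[
V:=\sum_t\xi_t\otimes|t\rangle\otimes W_t^*,\qquad
V':=\sum_t\eta_t\otimes|t\rangle\otimes W_t^*W_t
\]
have the stated properties with $\eps_n:=T_ne^{-n\delta/4}$.
\end{proof}

We next construct the approximate joint measurement. Its projections are universal tests of the kind introduced by Hayashi \cite{Hay02}. The point of the lemma is that one POVM is compatible with all of them in operator norm.

\begin{lemma}\label{lem:meas}
Let $\brho$ be an invertible tuple on $\hil$, and let $x_{k,i}\ge0$ for $k\le r$, $i\le m$. Suppose that for every state $\tau$ there is a $k$ such that $D(\tau\|\rho_i)>x_{k,i}$ for all $i$ with $x_{k,i}>0$. Then there is an $\eta>0$ with the following property. For all large $n$ there are a permutation-invariant POVM $(M_k)_{k\le r}$ on $\hil\on$, and permutation-invariant projections $P_{k,i}$ commuting with $\rho_i\on$, such that
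\[
\Tr\rho_i\on P_{k,i}\le e^{-nx_{k,i}},\qquad
\bigl\|M_k^{1/2}(I-P_{k,i})\bigr\|\le e^{-n\eta}.
\]
\end{lemma}

\begin{proof}
The functions $D(\cdot\|\rho_i)$ are continuous on the compact state space. Hence, for some $\delta>0$, the state space is covered by the closed sets
\[
C_k:=\{\tau:\ D(\tau\|\rho_i)\ge x_{k,i}+2\delta\text{ whenever }x_{k,i}>0\}.
\]
Measure each copy with a fixed informationally complete POVM, form the linear estimate $\hat\tau$ from the frequencies, and output the first $k$ for which $C_k$ is closest to $\hat\tau$. This defines $(M_k)$.

Fix $k$ and $i$, and write $\rho=\rho_i$, $x=x_{k,i}$. If $x=0$, take $P_{k,i}=I$. Assume $x>0$. The states $\tau$ with $D(\tau\|\rho)\le x+\delta$ have distance at least some $\delta'>0$ from $C_k$, and each of them lies in some other $C_l$. For such a $\tau$, the outcome $k$ implies $\|\hat\tau-\tau\|\ge\delta'/2$. By Hoeffding's inequality,
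\begin{equation}\label{eq:tomo}
\sup\{\Tr\tau\on M_k:\ D(\tau\|\rho)\le x+\delta\}\quad\text{decays exponentially in }n.
\end{equation}

Let $P_{k,i}$ be the spectral projection $\{\rho\on\le e^{-nx}\omega_n\}$ of the commuting operators $\rho\on$ and $\omega_n$. Then $\Tr\rho\on P_{k,i}\le e^{-nx}$. Put $E:=I-P_{k,i}$. The norm of $EM_kE$ is attained on a permutation-invariant state, so Lemma \ref{lem:univ} gives
\[
\|M_k^{1/2}E\|^2\le(n+1)^{d^2}\sup_\tau\Tr\tau\on EM_kE.
\]
We show that the supremum decays exponentially.

Suppose first that $D(\tau\|\rho)\ge x+\delta$. By Dini's theorem there is a $u\in(0,1)$ such that $D_{1-u,1}(\cdot\|\rho)\ge D(\cdot\|\rho)-\delta/2$ on all states. We have $E\le e^{nux}\omega_n^{-u}(\rho\on)^u$. Also $\tau\on\omega_n^{-u}\le(n+1)^{d^2}(\tau\on)^{1-u}$, by Lemma \ref{lem:univ}. Thus
\[
\Tr\tau\on EM_kE\le\Tr\tau\on E\le(n+1)^{d^2}e^{nux}(\Tr\tau^{1-u}\rho^u)^n\le(n+1)^{d^2}e^{-nu\delta/2}.
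\]

Suppose next that $D(\tau\|\rho)<x+\delta$. Let $\mathcal P$ be the pinching by the spectral projections of $\rho\on$. The operator $\mathcal P(\tau\on)$ commutes with $\rho\on$ and $\omega_n$, and hence with $E$. The pinching inequality \cite{Hay02} gives
\[
E\tau\on E\le(n+1)^dE\,\mathcal P(\tau\on)E\le(n+1)^d\mathcal P(\tau\on).
\]
The state $\mathcal P(\tau\on)$ is the long-time average over $t$ of $(\rho^{\mathrm it}\tau\rho^{-\mathrm it})\on$. Each $\rho^{\mathrm it}\tau\rho^{-\mathrm it}$ has the same relative entropy with respect to $\rho$ as $\tau$. So \eqref{eq:tomo} bounds $\Tr M_k\mathcal P(\tau\on)$, uniformly in $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transf}]
Let $\brho$ act on $\hil$ and $\bsig$ on $\kil$. Let $\Gamma$ be the Gram matrix of the $\psi_i$, and $\gamma\in(0,1]$ its smallest eigenvalue.

\emph{Step 1: the measurement.} For a state $\tau$ on $\hil$, the minimax theorem, \eqref{eq:L} and \eqref{eq:hyp} give
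\[
\min_{\tau'}\max_i\bigl[\lambda^2D(\tau'\|\sigma_i)-D(\tau\|\rho_i)\bigr]
=\max_w\Bigl[\lambda^2L_w(\bsig)-\sum_iw_iD(\tau\|\rho_i)\Bigr]\le0.
\]
Let $\tau'$ be a minimizer and put $x_i:=\lambda D(\tau'\|\sigma_i)$. Then $D(\tau\|\rho_i)>x_i$ whenever $x_i>0$, and this remains true in a neighbourhood of $\tau$. By compactness there are states $\tau'_1,\dots,\tau'_r$ such that the numbers
\[
x_{k,i}:=\lambda D(\tau'_k\|\sigma_i)
\]
satisfy the assumption of Lemma \ref{lem:meas}. With the operators from that lemma, put
\[
A_{k,i}:=M_k^{1/2}P_{k,i},\qquad R_{ij}:=I-\sum_kA_{k,i}^*A_{k,j}.
\]
Since $M_k-P_{k,i}M_kP_{k,j}=(I-P_{k,i})M_k+P_{k,i}M_k(I-P_{k,j})$, we have
\begin{equation}\label{eq:Rnorm}
\|R_{ij}\|\le2re^{-n\eta}\qquad\text{for all }i,j.
\end{equation}

\emph{Step 2: the main part of the isometry.} If $x_{k,i}=0$, then $\tau'_k=\sigma_i$, and we put $\tau_{k,i}:=\sigma_i\on$. If $x_{k,i}>0$, then $x_{k,i}>D(\tau'_k\|\sigma_i)$. In this case Lemma \ref{lem:AEP}, applied with an intermediate exponent, gives states $\tau_{k,i}$ with
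\[
e^{-nx_{k,i}}\tau_{k,i}\le o(1)\,\sigma_i\on,\qquad\|\tau_{k,i}-(\tau'_k)\on\|_1\to0.
\]
By Uhlmann's theorem, the $\tau_{k,i}$ have purifications $\xi_{k,i}$ within $o(1)$ of one purification of $(\tau'_k)\on$. Thus $\langle\xi_{k,i},\xi_{k,j}\rangle\to1$.

For each $k$, consider the Hermitian matrix with diagonal entries $1-\gamma/2$ and off-diagonal entries $\Gamma_{ij}/\langle\xi_{k,i},\xi_{k,j}\rangle$. It converges to $\Gamma-(\gamma/2)I>0$. So for large $n$ it is the Gram matrix of some vectors $g_{k,1},\dots,g_{k,m}$. Put
\[
U_i:=\sum_k\xi_{k,i}\otimes g_{k,i}\otimes|k\rangle\otimes A_{k,i}.
\]
Then
\[
U_i^*U_j=\Gamma_{ij}(I-R_{ij})\quad(i\ne j),\qquad U_i^*U_i=(1-\gamma/2)(I-R_{ii}),
\]
and
\[
\Tr_{\mathcal E}U_i\rho_i\on U_i^*
=(1-\gamma/2)\sum_k\bigl(\Tr\rho_i\on A_{k,i}^*A_{k,i}\bigr)\tau_{k,i}
\le(1-\gamma/2+o(1))\,\sigma_i\on.
\]
In the last step, the coefficients with $x_{k,i}=0$ sum to at most $1+\|R_{ii}\|$, and each of the others is at most $e^{-nx_{k,i}}$.

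\emph{Step 3: the correction.} Fix $i<j$. Write $F':=F_{a,b}(\sigma_i,\sigma_j)$ and $N:=N_{a,b}(\cdot|\rho_i\on,\rho_j\on)$. By \eqref{eq:FQ} and \eqref{eq:hyp}, $F_{a,b}(\rho_i,\rho_j)\ge\lambda F'$. For $a,b>0$, \eqref{eq:L} and $Q_{\alpha,\infty}\le Q_{\alpha,z}$ give
\[
ax_{k,i}+bx_{k,j}\ge-\lambda(a+b)\log Q_{\alpha,\infty}(\sigma_i\|\sigma_j)\ge\lambda F'.
\]
For $ab=0$ the outer inequality holds because $F'=0$. The triangle inequality and \eqref{eq:Holder} now yield
\[
N(R_{ij})\le N(I)+\sum_kN(P_{k,i}M_kP_{k,j})\le2r\,e^{-n\lambda F'/2}.
\]
By \eqref{eq:Holder} and \eqref{eq:Rnorm}, we also have $N(R_{ij})\le2re^{-n\eta}$. The geometric mean of the two bounds, with weights $1/\lambda$ and $1-1/\lambda$, is
\[
N(R_{ij})\le2r\,e^{-nF'/2}e^{-n\eta(1-1/\lambda)},\qquad(a,b)\in[0,1]^2.
\]
So Lemma \ref{lem:small} applies to $\Gamma_{ij}R_{ij}$ for large $n$, with $\delta=\eta(1-1/\lambda)$. Place the resulting $V$ and $V'$ in positions $i$ and $j$ of a family whose other members are zero. Take the direct sum of these families, over all $i<j$, with $(U_i)_i$. For large $n$ we obtain operators $V_i$ with
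\begin{equation}\label{eq:V}
V_i^*V_j=\Gamma_{ij}I\quad(i\ne j),\qquad V_i^*V_i\le I,\qquad
\Tr_{\mathcal E}V_i\rho_i\on V_i^*\le(1-\gamma/4)\sigma_i\on.
\end{equation}

\emph{Step 4: perturbing the auxiliary states.} Let $t:=(\gamma/4)(s\dim\kil)^n\le1/4$. The states
\[
\tilde\sigma_i:=\frac{\sigma_i\on-(\gamma/4)s^nI}{1-t}
\]
satisfy $\tilde\sigma_i\ge(1-\gamma/4)\sigma_i\on$. By \eqref{eq:V} and Lemma \ref{lem:Gram}, a channel $\Phi_0$ maps $\rho_i\on\otimes\pr{\psi_i}$ to $\tilde\sigma_i$ for all $i$. The channel
\[
\Phi:=(1-t)\Phi_0+(\gamma/4)s^n\Tr(\cdot)I
\]
maps the same inputs to $\sigma_i\on$, and its Choi matrix is at least $(\gamma/4)s^nI$.

The operators $\pr{\psi_i}$ are linearly independent. Hence, for large $n$, there are Hermitian $B_j$ with $\Tr\beta_iB_j=\delta_{ij}$, whose norms are bounded independently of $n$ and $\boldsymbol\beta$. The operators $Y_j:=\sigma_j\on-\Phi(\rho_j\on\otimes\beta_j)$ are Hermitian and traceless, with norm at most $(s/2)^n$. The map
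\[
X\mapsto\Phi(X)+\sum_j\Tr\bigl[X(I\otimes B_j)\bigr]Y_j
\]
preserves the trace and takes $\rho_i\on\otimes\beta_i$ to $\sigma_i\on$. Its Choi matrix differs from that of $\Phi$ by $\sum_j(I\otimes B_j)^T\otimes Y_j$, which has norm $O((s/2)^n)$. It is therefore completely positive for large $n$.
\end{proof}

\subsection{Proof of the classification}\label{sec:proof}

The passage from an order relation to an integral follows the idea of \cite{MPST}; see also \cite{Haa}. We use the following form.

\begin{lemma}\label{lem:HB}
Let $\mathcal C$ be a class of tuples closed under tensor products, and let $X$ be a compact metric space. Suppose that $\brho\mapsto f_{\brho}\in C(X)$ turns tensor products into sums, and that $f_{\boldsymbol\upsilon}>0$ everywhere for some $\boldsymbol\upsilon\in\mathcal C$. Let $\Delta:\mathcal C\to[0,+\infty)$ be subadditive and weakly additive, and assume that
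\begin{equation}\label{eq:order}
f_{\brho}>f_{\bsig}\text{ everywhere}\quad\Longrightarrow\quad\Delta(\brho)\ge\Delta(\bsig).
\end{equation}
Let $\mathcal M$ be the set of positive Borel measures $\mu$ on $X$ with $\int f_{\brho}\,d\mu\le\Delta(\brho)$ for all $\brho\in\mathcal C$. Then
\[
\Delta(\brho)=\max_{\mu\in\mathcal M}\int f_{\brho}\,d\mu.
\]
If $\Delta$ is additive, then one $\mu$ attains the maximum for all $\brho$.
\end{lemma}

\begin{proof}
If $f_{\brho}\ge kf_{\bsig}$ with $k\in\mathbb N$, apply \eqref{eq:order} to $\brho^{\otimes l}\otimes\boldsymbol\upsilon$ and $\bsig^{\otimes kl}$. This gives $l\Delta(\brho)+\Delta(\boldsymbol\upsilon)\ge kl\Delta(\bsig)$ for all $l$, so $\Delta(\brho)\ge k\Delta(\bsig)$. Therefore
\[
p(f):=\inf\{\Delta(\brho)/k:\ \brho\in\mathcal C,\ k\in\mathbb N,\ f_{\brho}\ge kf\}
\]
satisfies $p(f_{\bsig})=\Delta(\bsig)$. The function $p$ is subadditive, homogeneous for positive rational scalars, and at most a constant times $\|f\|_\infty$. Hence it is continuous and sublinear. It vanishes on non-positive functions.

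By the Hahn--Banach theorem, for each $\brho$ there is a linear functional below $p$ that agrees with $p$ at $f_{\brho}$. It is positive, so it is given by a measure in $\mathcal M$. This proves the first assertion.

The set $\mathcal M$ is weak$^*$ compact, since $f_{\boldsymbol\upsilon}>0$. Let $\mathcal M_{\brho}$ be the non-empty closed set of maximizers for $\brho$. If $\Delta$ is additive, then $\mathcal M_{\brho\otimes\bsig}\subseteq\mathcal M_{\brho}\cap\mathcal M_{\bsig}$. By compactness, all the $\mathcal M_{\brho}$ have a common point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:X}(a), \eqref{eq:rep} always defines an additive divergence, and (iii) implies (i). By \eqref{eq:Dgrowth}, (i) implies (ii).

Now let $\Delta$ be regular, subadditive and weakly additive. We apply Lemma \ref{lem:HB} with $X=\X$ and $f_{\brho}(G):=G(\brho)$. Only \eqref{eq:order} remains to be checked. If $f_{\brho}>f_{\bsig}$ everywhere, then \eqref{eq:hyp} holds for some $\lambda>1$, by compactness.

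Let $\bphi$ be a tuple of pairwise distinct pure qubit states. The $(m-1)$st tensor powers of their vectors are linearly independent, by the Vandermonde determinant. Take these as the $\psi_i$, and put
\[
\boldsymbol\beta:=(\bphi^\eps)^{\otimes(m-1)},\qquad n:=\Bigl\lfloor\frac{\log(1/\eps)}{\log(3/s)}\Bigr\rfloor.
\]
For small $\eps$ we have $\|\beta_i-\pr{\psi_i}\|_1\le2m\eps\le(s/2)^n$. Theorem \ref{thm:transf} then gives
\[
n\Delta(\bsig)\le n\Delta(\brho)+(m-1)\Delta(\bphi^\eps).
\]
Consequently,
\[
\Delta(\bsig)\le\Delta(\brho)+(m-1)\log(3/s)\,\liminf_{\eps\searrow0}\frac{\Delta(\bphi^\eps)}{\log(1/\eps)}.
\]
The number $s$ does not depend on $\bphi$. Taking the infimum over $\bphi$ proves \eqref{eq:order}.

The map $\theta\mapsto G_\theta$ is continuous and injective on the $\sigma$-compact space $\Theta$, so it is a Borel isomorphism onto its image. The part of a measure on $\X$ that is carried by the $G_{i,v}$ contributes a non-negative combination of the $D(\rho_i\|\rho_j)$. Thus integrals over $\X$ have the form \eqref{eq:rep}. Lemma \ref{lem:HB} gives (ii)$\Rightarrow$(iii) and the last assertion of the theorem.

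To prove uniqueness, suppose that the right-hand side of \eqref{eq:rep} vanishes identically, with real $c_{ij}$ and a finite signed measure $\mu$. Given tuples $\brho^1,\dots,\brho^r$, put
\[
\brho(n):=\bigoplus_{l=1}^r\frac1r(\brho^l)\on.
\]
The relative entropies of $\brho(n)$ are $n$ times the averages of those of the $\brho^l$. The quantities $Q_{\alpha,z}$ and $e^{-L_w}$ of $\brho(n)$ are the averages of the $n$th powers of those of the $\brho^l$. Hence
\begin{equation}\label{eq:min}
\frac1nG_\theta(\brho(n))\to\min_lG_\theta(\brho^l),\qquad\theta\in\Theta,
\end{equation}
and the convergence is bounded because $G_\theta\le J$. We obtain
\[
\frac1r\sum_l\sum_{i\ne j}c_{ij}D(\rho_i^l\|\rho_j^l)+\int\min_lG_\theta(\brho^l)\,d\mu(\theta)=0.
\]
Take $r=2$ with $\brho^2$ one-dimensional. The integral vanishes, so all $c_{ij}$ vanish by Lemma \ref{lem:X}(c). It follows that $\mu$, viewed as a measure on $\X$, annihilates every function $\min_lf_{\brho^l}$.

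These functions are closed under sums and minima. In view of
\[
(f-g)\wedge(f'-g')=\bigl((f+g')\wedge(f'+g)\bigr)-(g+g'),
\]
their closed linear span is a sublattice of $C(\X)$. By Lemma \ref{lem:X}(c), it takes arbitrary values at any two distinct points. The lattice form of the Stone--Weierstrass theorem shows that it is all of $C(\X)$. Hence $\mu=0$.
\end{proof}

\begin{rem}\label{rem:classical}
Direct sums and tensor products of commuting tuples are commuting. The uniqueness argument therefore also shows that the values of $\Delta$ on commuting tuples determine the $c_{ij}$ and the image of $\mu$ under $\theta\mapsto w(\theta)$.
\end{rem}

\subsection{Quantum R\'enyi divergences}\label{sec:renyi}

As in \cite{MH}, a quantum R\'enyi $\alpha$-divergence is a function of pairs of states that reduces to the classical R\'enyi $\alpha$-divergence on commuting pairs. All states in this section are invertible, and the word ``divergence'' continues to include monotonicity.

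\begin{cor}\label{cor:ext}
Let $\Delta$ be an additive regular divergence.
\begin{enumerate}
\item[(a)] If $m=2$ and $\Delta$ is a quantum R\'enyi $\alpha$-divergence with $\alpha\in(0,1)$, then
\begin{equation}\label{eq:mix}
\Delta(\rho,\sigma)=\int_{[z_\alpha,+\infty]}D_{\alpha,z}(\rho\|\sigma)\,d\nu(z)
\end{equation}
for a unique probability measure $\nu$.
\item[(b)] If $m=2$ and $\Delta$ is the Kullback--Leibler divergence on commuting pairs, then $\Delta(\rho,\sigma)=D(\rho\|\sigma)$.
\item[(c)] If $w$ is a probability vector with at least three positive entries, and $\Delta=L_w$ on commuting tuples, then $\Delta=L_w$.
\end{enumerate}
\end{cor}

\begin{proof}
Use Theorem \ref{thm:main} and Remark \ref{rem:classical}. In (b) we get $\mu=0$, $c_{12}=1$ and $c_{21}=0$. In (a) and (c), all $c_{ij}$ vanish, and $\mu$ is carried by the parameters of one fixed weight. In (a) these are labelled by $z\in[z_\alpha,+\infty]$, and $\mu$ has mass $\alpha$. In (c) there is only one such parameter.
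\end{proof}

In particular, (a) applies to every additive and monotone quantum R\'enyi $\alpha$-divergence that is at most $D$. Such a divergence is then automatically at most $D_{\alpha,\infty}$.

Mixtures are excluded by a special case of R\'enyi's generalized mean axiom, whose quantum form is used in \cite{MDSFT,AD}.

\begin{cor}\label{cor:single}
In the situation of Corollary \ref{cor:ext}(a), suppose that $Q:=e^{(\alpha-1)\Delta}$ satisfies
\[
Q\bigl(\tfrac12\brho\oplus\tfrac12\bsig\bigr)=\tfrac12Q(\brho)+\tfrac12Q(\bsig)
\]
for all pairs $\brho,\bsig$. Then $\Delta=D_{\alpha,z}$ for a single $z\in[z_\alpha,+\infty]$.
\end{cor}

\begin{proof}
Given $\brho$, choose a commuting pair $\bsig$ with $\Delta(\bsig)=\Delta(\brho)=:y$. Apply the assumption to $\brho\on$ and $\bsig\on$, and use \eqref{eq:min}. This gives
\[
y=\int\min\{D_{\alpha,z}(\rho_1\|\rho_2),y\}\,d\nu(z).
\]
Together with \eqref{eq:mix} and continuity in $z$, this shows that $D_{\alpha,z}(\rho_1\|\rho_2)=y$ for every $z$ in the support of $\nu$. The support does not depend on $\brho$, and it is a single point by Lemma \ref{lem:X}(c).
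\end{proof}

The smallest divergence in \eqref{eq:mix} is $D_{\alpha,z_\alpha}$, the regularized measured R\'enyi divergence \cite{MH}. By \eqref{eq:pure}, the function $\alpha\mapsto(\alpha-1)D_{\alpha,z_\alpha}$ need not be convex, although its classical counterpart always is. Requiring convexity leads to the Petz-type family.

\begin{cor}\label{cor:Petz}
For each $\alpha\in(0,1)$, let $\Delta_\alpha$ be an additive regular divergence that is a quantum R\'enyi $\alpha$-divergence. If $\alpha\mapsto(\alpha-1)\Delta_\alpha(\rho,\sigma)$ is convex for every pair, then
\[
D_{\alpha,1}\le\Delta_\alpha\le D_{\alpha,\infty},\qquad\alpha\in(0,1).
\]
Thus the Petz-type family is the smallest family with these properties.
\end{cor}

\begin{proof}
Let $\nu_\alpha$ represent $\Delta_\alpha$ as in \eqref{eq:mix}. Take the equally weighted direct sum of two pairs. The first is $(\phi_1^\eps,\phi_2^\eps)$ with $\Tr\phi_1\phi_2=e^{-n}$. The second is a strictly positive classical pair that tends to $(1-e^{-n},0,e^{-n})$ and $(0,1-e^{-n},e^{-n})$ as $\eps\to0$. By \eqref{eq:pure}, $Q_{\alpha,z}$ of the direct sum tends to $(e^{-nz}+e^{-n})/2$. The classical summand bounds it away from zero, uniformly in $z$.

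Let $\eps\to0$, divide by $n$, and let $n\to\infty$. Dominated convergence shows that
\[
h(\alpha):=\int\min\{z,1\}\,d\nu_\alpha(z)
\]
is a pointwise limit of concave functions on $(0,1)$. Since $\max\{\alpha,1-\alpha\}\le h(\alpha)\le1$, concavity forces $h=1$. So $\nu_\alpha$ is carried by $[1,+\infty]$, and the bounds follow from monotonicity in $z$.
\end{proof}

\begin{rem}
For $\alpha\in(0,1)$, the regularized test-measured R\'enyi divergence is \cite{MH}
\[
\overline D^{\mathrm{test}}_\alpha=\sup_{0<t<1}\frac{\alpha(1-t)}{\alpha+t-2\alpha t}\,D_{t,1}.
\]
This is an instance of the last assertion of Theorem \ref{thm:main}. More generally, if $\Delta$ is any subadditive regular divergence, then $\lim_n\frac1n\Delta(\brho\on)$ is a subadditive and weakly additive divergence, and it is at most $\Delta$. It is therefore a pointwise maximum of divergences of the form \eqref{eq:rep}.
\end{rem}

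\begin{rem}
Regularity cannot be omitted. For $\rho=\phi_1^\eps$ and $\sigma=\phi_2^\eps$, the eigenvalues of $\sigma^{-1/2}\rho\sigma^{-1/2}$ have orders $\eps$ and $1/\eps$. Hence
\[
\Tr\sigma(\sigma^{-1/2}\rho\sigma^{-1/2})^\alpha=O(\eps^\alpha+\eps^{1-\alpha}),
\]
and the maximal R\'enyi divergences \cite{Mats13} of order $\alpha\in(0,1)$ are not regular. Measuring in the eigenbasis of $\sigma$ shows that a monotone quantum R\'enyi divergence of order $\alpha>1$ is at least $\log(1/\eps)-O(1)$ on this pair. So it is not regular either.
\end{rem}

\section{Conclusion}

We have classified the additive and monotone divergences of invertible finite-dimensional states that are dominated by the relative entropies. In this class, the quantum extensions of a classical R\'enyi divergence of order $\alpha\in(0,1)$ are exactly the averages of the $\alpha$-$z$ divergences over $z\in[z_\alpha,+\infty]$. The Kullback--Leibler divergence has one extension, and so does each $L_w$ with at least three positive weights. The other constructions in the literature can differ from these only by failing additivity or monotonicity, or by failing \eqref{eq:regular} on qubits.

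The classification without regularity remains open, and it includes all orders $\alpha>1$. Our proof also uses subadditivity to discard the auxiliary system. It therefore does not cover regularizations that are only known to be superadditive.

\appendix

\section{Non-invertible states}\label{sec:singular}

In this appendix the states need not be invertible. If a divergence is finite on distinct pure states, then the relative entropies and the log-Euclidean terms cannot occur, and the parameter space becomes the closed square. The same compact family of functions appears in \cite{VTH} for direct sums of pairs of pure states.

\begin{thm}
Let $\Delta$ be a $[0,+\infty]$-valued function on all tuples that is additive under tensor products and monotone under CPTP maps. Suppose that $\Delta$ is finite on one tuple of pairwise distinct pure states. Then there are unique finite positive Borel measures $\mu_{ij}$ on $[0,1]^2$ such that
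\[
\Delta(\brho)=\sum_{i<j}\int_{[0,1]^2}F_{a,b}(\rho_i,\rho_j)\,d\mu_{ij}(a,b)
\]
for every tuple in which no two states are orthogonal.
\end{thm}

\begin{proof}
Let $\mathcal C$ be the class of tuples in which no two states are orthogonal. Let $X$ be the disjoint union of one square $[0,1]^2$ for each pair $i<j$, and put $f_{\brho}(i,j,a,b):=F_{a,b}(\rho_i,\rho_j)$.

Suppose that $\bsig\in\mathcal C$ and $f_{\brho}>f_{\bsig}$ everywhere, where $f_{\brho}=+\infty$ on the squares of orthogonal pairs. By continuity, the difference is at least some $\delta>0$. For large $n$, Lemma \ref{lem:small} then applies to $R=(\rho_i^0\rho_j^0)\on$ for every $i<j$. The direct sum of the resulting families satisfies Lemma \ref{lem:Gram} with all $\psi_i$ equal. Hence $\brho\on\to\bsig\on$, and $\Delta(\brho)\ge\Delta(\bsig)$.

For pure states, $F_{a,b}(\phi_i,\phi_j)=-\log\Tr\phi_i\phi_j$ does not depend on $(a,b)$. Taking for $\brho$ a high tensor power of the given pure tuple shows that $\Delta$ is finite on $\mathcal C$. Lemma \ref{lem:HB} now gives the representation, with any tuple of pairwise distinct and non-orthogonal pure states as $\boldsymbol\upsilon$.

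For uniqueness, let $\brho(n)$ be the direct sum used in \eqref{eq:min}. Then $f_{\brho(n)}$ differs from $n\min_lf_{\brho^l}$ by at most $2\log r$. So the closed linear span of the $f_{\brho}$ is a sublattice of $C(X)$. Pure tuples with arbitrary small positive overlaps show that it contains the indicator function of each square. Taking one state equal to $I/2$, and all others equal to one pure qubit state, gives the function $a\log2$ or $b\log2$ on any chosen square. Thus the sublattice contains the constants and separates points. By the Stone--Weierstrass theorem it is all of $C(X)$, and the measures are unique.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Araki} H. Araki, On an inequality of Lieb and Thirring, Lett. Math. Phys. 19 (1990), 167--170.

\bibitem{AD} K. M. R. Audenaert and N. Datta, $\alpha$-$z$-R\'enyi relative entropies, J. Math. Phys. 56 (2015), 022202.

\bibitem{CAQ} \emph{Characterization of additive quantum R\'enyi divergences}, preprint, arXiv:2612.50025.

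\bibitem{CJW} A. Chefles, R. Jozsa and A. Winter, On the existence of physical transformations between sets of quantum states, Int. J. Quantum Inf. 2 (2004), 11--21.

\bibitem{CKR} M. Christandl, R. K\"onig and R. Renner, Postselection technique for quantum channels with applications to quantum cryptography, Phys. Rev. Lett. 102 (2009), 020504.

\bibitem{FFHT} M. U. Farooq, T. Fritz, E. Haapasalo and M. Tomamichel, Matrix majorization in large samples, IEEE Trans. Inf. Theory 70 (2024).

\bibitem{FLO} K. Furuya, N. Lashkari and S. Ouseph, Monotonic multi-state quantum $f$-divergences, J. Math. Phys. 64 (2023).

\bibitem{Haa} E. Haapasalo, Barycentric decompositions for extensive monotone divergences, preprint (2025).

\bibitem{Hay02} M. Hayashi, Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing, J. Phys. A 35 (2002), 10759--10773.

\bibitem{HT} M. Hayashi and M. Tomamichel, Correlation detection and an operational interpretation of the R\'enyi mutual information, J. Math. Phys. 57 (2016), 102201.

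\bibitem{Hiai13} F. Hiai, Concavity of certain matrix trace and norm functions, Linear Algebra Appl. 439 (2013), 1568--1589.

\bibitem{JOPP} V. Jak\v si\'c, Y. Ogata, Y. Pautrat and C.-A. Pillet, Entropic fluctuations in quantum statistical mechanics: an introduction, in \emph{Quantum Theory from Small to Large Scales}, Oxford University Press, 2012.

\bibitem{Mats10} K. Matsumoto, Reverse test and characterization of quantum relative entropy, arXiv:1010.1030.

\bibitem{Mats13} K. Matsumoto, A new quantum version of $f$-divergence, arXiv:1311.4722.

\bibitem{MBV} M. Mosonyi, G. Bunth and P. Vrana, Geometric relative entropies and barycentric R\'enyi divergences, Linear Algebra Appl. 699 (2024).

\bibitem{MH} M. Mosonyi and F. Hiai, Test-measured R\'enyi divergences, arXiv:2201.05477.

\bibitem{MPST} X. Mu, L. Pomatto, P. Strack and O. Tamuz, From Blackwell dominance in large samples to R\'enyi divergences and back again, Econometrica 89 (2021), 475--506.

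\bibitem{MDSFT} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, On quantum R\'enyi entropies: a new generalization and some properties, J. Math. Phys. 54 (2013), 122203.

\bibitem{Petz} D. Petz, Quasi-entropies for finite quantum systems, Rep. Math. Phys. 23 (1986), 57--65.

\bibitem{Tom} M. Tomamichel, \emph{Quantum Information Processing with Finite Resources}, Springer, 2016.

\bibitem{VTH} F. Verhagen, M. Tomamichel and E. Haapasalo, Conditions for large-sample majorization of pairs of flat states in terms of $\alpha$-$z$ relative entropies, arXiv:2507.07520.

\bibitem{WWY} M. M. Wilde, A. Winter and D. Yang, Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy, Commun. Math. Phys. 331 (2014), 593--622.

\bibitem{WGE} H. Wilming, R. Gallego and J. Eisert, Axiomatic characterization of the quantum relative entropy and free energy, Entropy 19 (2017), 241.

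\end{thebibliography}

\end{document}
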